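\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}

\title{A short proof of the regret bound for online kernel regression\\ with projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online kernel regression on arbitrary data, when the learner is confined at each round to a subspace of the reproducing kernel Hilbert space. The main theorem of J\'ez\'equel, Gaillard and Rudi (2019) bounds the regret of the Azoury--Warmuth--Vovk forecaster under this constraint. We give a proof that consists of one completed square, one Cauchy--Schwarz inequality in $\R^2$ and a telescoping sum. It never solves a least-squares problem and relies on no earlier regret bound.

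The argument also gives slightly more: 1) the approximation term is smaller; 2) the subspaces need not be nested. The known regret bounds for Taylor and Nystr\"om approximations follow in a few lines.
\end{abstract}

\section{Introduction}

Kernel methods become expensive on long streams of data, since every observation adds a parameter to the model. The usual remedy is to work in a small subspace of functions and to enlarge it when the data require. One then needs to know how much accuracy is lost, without assuming anything about the origin of the data. This paper gives an elementary derivation of the known answer.

The protocol is the following. In round $t=1,\dots,n$, the learner sees $x_t\in\cX$, announces $\hat y_t\in\R$, and then sees $y_t\in[-B,B]$. Its regret against a function $f$ in a reproducing kernel Hilbert space (RKHS) $\cH$ is
\[
R_n(f):=\sum_{t=1}^n (y_t-\hat y_t)^2-\sum_{t=1}^n \big(y_t-f(x_t)\big)^2 .
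\]

\paragraph{Previous work}
The forecaster of Azoury and Warmuth \cite{AW} and Vovk \cite{Vovk}, denoted AWV, has logarithmic regret in linear regression. It was extended to kernels in \cite{GKV}. J\'ez\'equel, Gaillard and Rudi \cite{JGR} restricted it to a sequence of subspaces and called the result PKAWV. They derive their regret bounds from a single main theorem \cite[Theorem~9]{JGR}. Its proof introduces three families of ridge estimators, writes them in closed form, and compares them through operator identities and norm estimates.

We know of no other proof of that theorem. Among later works, Li and Liao \cite{LL} handle growing subspaces for different algorithms. Rokhlin and Karapetyants \cite{RK} project the comparator onto a fixed subspace. They pay a cost of first order in the projection error, whereas the cost in \cite{JGR} is of second order.

Both halves of our argument have antecedents. The first is the classical one-round analysis of AWV, seen as follow-the-regularized-leader with a provisional label $0$; see \cite{AW,Orabona}. The second compares the optimal ridge objectives over two spaces. In the batch setting this comparison is known in matrix form. It underlies Lemma~1 of Burt, Rasmussen and van der Wilk \cite{BRW}, which builds on Titsias \cite{Titsias}; see \cite{WKS} for the link with Nystr\"om ridge regression. A projection cost proportional to a regularized loss also appears in the square-loss analysis of \cite{CLV}. Finally, charging each round with an estimation cost and a cost for changing the subspace is the plan of \cite{JGR}.

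\paragraph{Contributions and outline of the paper}
Our contribution is a short proof of the main theorem of \cite{JGR}. It rests on two choices. We telescope the regularized loss of \emph{the algorithm's own iterates}, so no auxiliary estimator is needed. We then link two consecutive rounds by \emph{projecting the next iterate onto the current subspace}. The projection may worsen the fit, but it lowers the penalty, and the Cauchy--Schwarz inequality weighs one against the other. Table~\ref{tab} compares the two proofs.

Section~\ref{sec:background} recalls the algorithm and the bound to be proved. Section~\ref{sec:proj} states our version and its consequences. The whole proof of the main theorem is Appendix~\ref{app:main}. The algorithm is unchanged, and we do not revisit its implementation.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Proof in \cite{JGR} & Appendix~\ref{app:main}\\
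\midrule
Minimizers written in closed form & four families & none\\
Change of subspace & operator identities and norms & Cauchy--Schwarz in $\R^2$\\
Displayed computations & about thirty & five\\
Subspaces & nested & arbitrary\\
Approximation cost of round $t$ & $tB^2\mu_t(\lambda+\mu_t)/\lambda^2$ & $tB^2\mu_t/(\lambda+\mu_t)$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem and what they yield.}
\label{tab}
\end{table}

\paragraph{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean, RKHS or operator norm, according to its argument. Subspaces are closed and projections are orthogonal. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $|p|$ for the sum of the entries of $p\in\N_0^d$.

\section{Background}
\label{sec:background}

\paragraph{Kernels.}
Let $k$ be the kernel of $\cH$ and $\phi(x):=k(x,\cdot)$, so that $f(x)=\scal{f}{\phi(x)}$. The covariance operator is $C_t:=\sum_{s=1}^t\phi(x_s)\otimes\phi(x_s)$ and the kernel matrix is $K_{nn}:=(k(x_i,x_j))_{i,j\le n}$. For $\lambda>0$ we set
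\[
D_n(\lambda):=\log\det(I+K_{nn}/\lambda),\qquad
\deff(\lambda):=\Tr\big(K_{nn}(K_{nn}+\lambda I)^{-1}\big).
\]

\paragraph{PKAWV.}
Let $\lambda>0$ and let $\tH_1,\dots,\tH_n$ be subspaces of $\cH$, possibly depending on the data, with projections $P_1,\dots,P_n$. By convention, $\tH_{n+1}:=\cH$ and $P_{n+1}:=I$. The prediction of PKAWV is $\hat y_t=\hat f_t(x_t)$, with
\begin{equation}
\label{eq:alg}
\hat f_t:=\argmin_{g\in\tH_t}\Big\{\sum_{s=1}^{t-1}\big(y_s-g(x_s)\big)^2+\lambda\|g\|^2+g(x_t)^2\Big\}.
\end{equation}
Its regret is expressed through the leverage scores
\[
\tau_t:=\scal{\tA_t^{-1}P_t\phi(x_t)}{P_t\phi(x_t)},\qquad\text{where}\quad \tA_t:=P_tC_tP_t+\lambda I .
\]

\paragraph{Known regret bound for PKAWV.}
The main theorem of \cite{JGR} is the following. If $\tH_1\subset\dots\subset\tH_n$, then for all $f\in\cH$
\begin{equation}
\label{eq:jgr}
R_n(f)\le\lambda\|f\|^2+\sum_{t=1}^n y_t^2\tau_t+\sum_{t=1}^n(\mu_t+\lambda)\frac{\mu_t\,tB^2}{\lambda^2},
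\qquad \mu_t=\big\|(P_{t+1}-P_t)C_t^{1/2}\big\|^2 .
\end{equation}
This is the form in which the theorem is proved and applied there. The statement printed in the arXiv version omits the term $\lambda\|f\|^2$, has $\lambda$ in place of $\lambda^2$, and leaves the nesting implicit. Appendix~\ref{app:examples} shows that each of these three changes would make \eqref{eq:jgr} false.

\section{Online kernel regression with projections}
\label{sec:proj}

To cover arbitrary subspaces, let $Q_t$ be the projection onto the closure of $(I-P_t)\tH_{t+1}$, and define
\begin{equation}
\label{eq:mu}
\mu_t:=\big\|Q_tC_t^{1/2}\big\|^2 .
\end{equation}
If $\tH_t\subset\tH_{t+1}$, then $Q_t=P_{t+1}-P_t$, and this is the same $\mu_t$ as in \eqref{eq:jgr}.

\begin{theorem}
\label{thm:main}
Let $\lambda>0$ and let $\tH_1,\dots,\tH_n$ be any subspaces of $\cH$. For all $(x_1,y_1),\dots,(x_n,y_n)\in\cX\times[-B,B]$ and all $f\in\cH$, the regret of PKAWV satisfies
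\[
R_n(f)\le\lambda\|f\|^2+\sum_{t=1}^n y_t^2\tau_t+\sum_{t=1}^n\frac{\mu_t}{\lambda+\mu_t}\,tB^2 ,
\]
with $\mu_t$ given by \eqref{eq:mu}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For nested subspaces, each term of the last sum is the corresponding term of \eqref{eq:jgr} divided by $(1+\mu_t/\lambda)^2$. Theorem~\ref{thm:main} therefore implies \eqref{eq:jgr}.

The rest of this section recovers the applications given in \cite{JGR}, with proofs in Appendix~\ref{app:cor}. First, the usual log-determinant estimate (see \cite[Chapter~11]{CBL}) remains valid when the subspace varies.

\begin{proposition}
\label{prop:lev}
For any subspaces, $\sum_{t=1}^n\tau_t\le D_n(\lambda)$. If $k(x,x)\le\kappa^2$ on $\cX$, then moreover $D_n(\lambda)\le\deff(\lambda)\log(e+en\kappa^2/\lambda)$.
\end{proposition}

When the subspace is fixed, $\mu_t=0$ for $t<n$. This immediately gives the next bound, which implies \cite[Theorem~3]{JGR}.

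\begin{corollary}
\label{cor:fixed}
If $P_1=\dots=P_n=P$ and $\mu:=\|(I-P)C_n^{1/2}\|^2$, then for all $f\in\cH$
\[
R_n(f)\le\lambda\|f\|^2+B^2D_n(\lambda)+\frac{\mu}{\lambda+\mu}\,nB^2 .
\]
\end{corollary}

\subsection{Taylor expansion of the Gaussian kernel}

Let $k(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$ on $\R^d$. By \cite{SHS}, the functions
\[
g_p(x):=e^{-\|x\|^2/(2\sigma^2)}\prod_{i=1}^d\frac{(x^{(i)}/\sigma)^{p_i}}{\sqrt{p_i!}},\qquad p\in\N_0^d,
\]
form an orthonormal basis of $\cH$. Keeping the $\binom{M+d}{d}$ functions with $|p|\le M$ gives the regret bound of \cite[Theorem~4]{JGR}.

\begin{corollary}
\label{cor:gauss}
Suppose that $\|x_t\|\le R$ for all $t$, and let $M=\big\lceil\frac{8R^2}{\sigma^2}\vee2\log\frac{n}{\lambda\wedge1}\big\rceil$. If $\tH_t=\Span\{g_p:|p|\le M\}$ for all $t\le n$, then for all $f\in\cH$
\[
R_n(f)\le\lambda\|f\|^2+\tfrac32B^2D_n(\lambda).
\]
\end{corollary}

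\subsection{Nystr\"om projection}

Now let $\tH_t=\Span\{\phi(x):x\in\cI_t\}$, for dictionaries $\cI_1\subset\dots\subset\cI_n$ with $\cI_t\subset\{x_1,\dots,x_t\}$.

\begin{corollary}
\label{cor:nys}
Suppose that $k(x,x)\le\kappa^2$ on $\cX$ and that $\|(I-P_t)C_t^{1/2}\|^2\le\mu$ for all $t\le n$. Then for all $f\in\cH$
\[
R_n(f)\le\lambda\|f\|^2+B^2\deff(\lambda)\log\big(e+en\kappa^2/\lambda\big)+B^2\big(|\cI_n|+1\big)\frac{n\mu}{\lambda+\mu}.
\]
\end{corollary}

In \cite{JGR} the dictionaries come from the KORS sampler, which meets the hypothesis on $P_t$ with probability at least $1-\delta$ \cite[Proposition~1]{CLV}. On that event, Corollary~\ref{cor:nys} gives the regret bound of \cite[Theorem~6]{JGR}. The last term is at least halved, and the condition $\mu\le\lambda$ is no longer needed.

\newpage
\appendix
\begin{center}
{\Large Supplementary material}
\end{center}

Appendix~\ref{app:main} proves the main theorem and depends on no other result. Appendix~\ref{app:cor} proves the remaining statements of Section~\ref{sec:proj}. Appendix~\ref{app:examples} contains the examples announced in Section~\ref{sec:background}.

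\section{Proof of the main theorem (Theorem~\ref{thm:main})}
\label{app:main}

Write $Y_t:=(y_1,\dots,y_t)$ and $S_tg:=(g(x_1),\dots,g(x_t))$, so that $\|S_tg\|^2=\scal{g}{C_tg}$. The regularized loss is $L_t(g):=\|Y_t-S_tg\|^2+\lambda\|g\|^2$, with $L_0(g):=\lambda\|g\|^2$.

Fix $f\in\cH$ and set $\hat f_{n+1}:=f$. For $1\le t\le n$, we bound the number $m_t:=\inf_{g\in\tH_t}L_t(g)$ from below in terms of $\hat f_t$, and from above in terms of $\hat f_{t+1}$. Note that $m_t\le L_t(0)\le tB^2$.

\paragraph{Part 1. Lower bound on $m_t$.}
The objective in \eqref{eq:alg} is $L_{t-1}(g)+g(x_t)^2$. On $\tH_t$, its part of degree two is $\|S_tg\|^2+\lambda\|g\|^2=\scal{g}{\tA_tg}$, and its expansion around the minimizer $\hat f_t$ has no linear term. Thus, for $g=\hat f_t+h$ with $h\in\tH_t$,
\[
L_{t-1}(g)+g(x_t)^2=L_{t-1}(\hat f_t)+\hat y_t^2+\scal{h}{\tA_th}.
\]
Add $y_t^2-2y_tg(x_t)$ to both sides. Since $g(x_t)=\hat y_t+\scal{h}{P_t\phi(x_t)}$, this gives
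\[
L_t(g)=L_{t-1}(\hat f_t)+(y_t-\hat y_t)^2+\scal{h}{\tA_th}-2y_t\scal{h}{P_t\phi(x_t)}.
\]
The last two terms add up to $\|\tA_t^{1/2}h-y_t\tA_t^{-1/2}P_t\phi(x_t)\|^2-y_t^2\tau_t$. Hence
\begin{equation}
\label{eq:lower}
m_t\ge L_{t-1}(\hat f_t)+(y_t-\hat y_t)^2-y_t^2\tau_t .
\end{equation}

\paragraph{Part 2. Upper bound on $m_t$.}
Let $g:=\hat f_{t+1}\in\tH_{t+1}$ and $u:=g-P_tg$. Then $u=Q_tu$, so $\|S_tu\|=\|C_t^{1/2}Q_tu\|\le\sqrt{\mu_t}\,\|u\|$. Using in turn the triangle inequality, the Cauchy--Schwarz inequality in $\R^2$, and $\|u\|^2+\|P_tg\|^2=\|g\|^2$, we get
\begin{align*}
m_t\le L_t(P_tg)
&\le\big(\|Y_t-S_tg\|+\sqrt{\mu_t}\,\|u\|\big)^2+\lambda\|P_tg\|^2\\
&\le(1+\mu_t/\lambda)\big(\|Y_t-S_tg\|^2+\lambda\|u\|^2\big)+\lambda\|P_tg\|^2\\
&\le(1+\mu_t/\lambda)\,L_t(g).
\end{align*}
Equivalently, $m_t\le L_t(\hat f_{t+1})+\frac{\mu_t}{\lambda+\mu_t}m_t$.

\paragraph{Conclusion of the proof.}
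Together with \eqref{eq:lower} and $m_t\le tB^2$, this yields
\[
(y_t-\hat y_t)^2\le L_t(\hat f_{t+1})-L_{t-1}(\hat f_t)+y_t^2\tau_t+\frac{\mu_t}{\lambda+\mu_t}\,tB^2 .
\]
Sum over $t=1,\dots,n$. The differences telescope to $L_n(f)-L_0(\hat f_1)\le\|Y_n-S_nf\|^2+\lambda\|f\|^2$. Subtracting $\|Y_n-S_nf\|^2$ from both sides proves the theorem. \qed

\section{Proofs of Section~\ref{sec:proj} (consequences of the main theorem)}
\label{app:cor}

\subsection{Proof of Proposition~\ref{prop:lev}}

Let $A_t:=C_t+\lambda I$. The quadratic forms of $A_t$ and $\tA_t$ agree on $\tH_t$, and $\tA_t^{-1}P_t\phi(x_t)\in\tH_t$. Completing the square therefore gives
\[
\tau_t=\max_{h\in\tH_t}\big\{2h(x_t)-\scal{h}{A_th}\big\}
\le\max_{h\in\cH}\big\{2h(x_t)-\scal{h}{A_th}\big\}
=\scal{A_t^{-1}\phi(x_t)}{\phi(x_t)}.
\]
Take determinants on the span of $\phi(x_1),\dots,\phi(x_n)$, which every $A_t$ preserves. Since $A_{t-1}=A_t-\phi(x_t)\otimes\phi(x_t)$,
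\[
\scal{A_t^{-1}\phi(x_t)}{\phi(x_t)}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.
\]
The right-hand sides sum to $\log\det(I+C_n/\lambda)$. This equals $D_n(\lambda)$, because $C_n=S_n^*S_n$ and $K_{nn}=S_nS_n^*$ have the same nonzero eigenvalues.

For the second claim, rewrite $\log(1+z)\le z$ as $\log(1+z)\le\frac{z}{1+z}\log(e+ez)$. Then sum over the eigenvalues $z$ of $K_{nn}/\lambda$, which lie in $[0,n\kappa^2/\lambda]$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

As in \cite{CKS,JGR}, we estimate a Taylor remainder. Let $\|x\|\le R$ and $z:=\|x\|^2/\sigma^2\le M/8$. The multinomial formula gives $\sum_{|p|=j}g_p(x)^2=e^{-z}z^j/j!$. Since $j!\ge(j/e)^j$ and $e^2<8$,
\[
\|(I-P)\phi(x)\|^2=e^{-z}\sum_{j>M}\frac{z^j}{j!}\le\frac{z^{M+1}}{(M+1)!}\le\Big(\frac e8\Big)^{M+1}\le\frac e8\,e^{-M}.
\]
Now $\mu\le\sum_{t=1}^n\|(I-P)\phi(x_t)\|^2$ and $n^2e^{-M}\le(\lambda\wedge1)^2$. As $e/8<(\log2)/2$, we obtain
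\[
\frac{n\mu}{\lambda}\le\frac e8\,\frac{(\lambda\wedge1)^2}{\lambda}
\le\frac{\log2}{2}\Big(1\wedge\frac1\lambda\Big)
\le\frac12\log\Big(1+\frac1\lambda\Big)\le\frac12D_n(\lambda).
\]
The last step uses $\det(I+K_{nn}/\lambda)\ge1+\Tr(K_{nn})/\lambda=1+n/\lambda$. It remains to apply Corollary~\ref{cor:fixed}. \qed

\subsection{Proof of Corollary~\ref{cor:nys}}

Since $Q_t=Q_t(I-P_t)$, we have $\mu_t\le\mu$. Moreover, $\mu_t=0$ unless $t=n$ or $\cI_{t+1}\ne\cI_t$, which leaves at most $|\cI_n|+1$ rounds. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:lev}. \qed

\section{Examples for Section~\ref{sec:background} (form of the known bound)}
\label{app:examples}

All three examples use the linear kernel and $y_t=B=1$.

\paragraph{The term $\lambda\|f\|^2$ is needed.}
Let $n=1$, $\tH_1=\cH=\R$ and $x_1=\lambda=f=1$. Then $\hat y_1=0$ and $R_1(f)=1$, whereas $\tau_1=1/2$ and $\mu_1=0$.

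\paragraph{The denominator $\lambda^2$ cannot be replaced by $\lambda$.}
Let $n=1$, $\cH=\R$, $\tH_1=\{0\}$ and $x_1=\sqrt\mu$. Then $\tau_1=0$, $\mu_1=\mu$ and
\[
\max_{f\in\R}\big\{R_1(f)-\lambda f^2\big\}=\frac{\mu}{\lambda+\mu}.
\]
In particular, Theorem~\ref{thm:main} is attained here for all $\lambda,\mu>0$. For $\lambda=\mu=1/8$ the maximum is $1/2$, whereas $(\mu+\lambda)\mu/\lambda=1/4$.

\paragraph{The bound \eqref{eq:jgr} requires nested subspaces.}
Let $\cH=\R^2$, $\lambda=1$ and $x_t=(n^{-1/2},0)$. Let $\tH_t$ be the line at angle $1-t/n$ with the first axis. Then $\tau_t\le1/n$, $\|C_t\|\le1$, $\|P_{t+1}-P_t\|\le1/n$ for $t<n$, and $(I-P_n)C_n^{1/2}=0$. With $\mu_t$ defined as in \eqref{eq:jgr}, the two sums there add up to at most $1+\sum_{t<n}2t/n^2\le2$.

On the other hand, $1-\hat y_t=(1+a_t)/(1+ta_t)$ with $a_t:=\cos^2(1-t/n)/n$, and $f=(\sqrt n/2,0)$ has $L_n(f)=n/2$. Hence
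\[
\lim_{n\to\infty}\frac{R_n(f)-\|f\|^2}{n}
=\int_0^1\frac{ds}{\big(1+s\cos^2(1-s)\big)^2}-\frac12
>\int_0^1\frac{ds}{(1+s)^2}-\frac12=0 ,
\]
and \eqref{eq:jgr} fails for large $n$. This is why Theorem~\ref{thm:main} uses $Q_t$ rather than $P_{t+1}-P_t$ for general sequences of subspaces.

\end{document}
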